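# The Price of Fixing the NTK: Sharp Rates for Convex ReLU Programs on the NTK Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwaraknath, Ergen and Pilanci showed that the convex program of a gated ReLU network optimizes over a family of kernels containing the Neural Tangent Kernel (NTK). Its training objective is therefore never worse than that of the NTK. We determine how far this guarantee extends to ordinary ReLU networks and to statistical error. For $n\ge d$ samples in dimension $d$ and regularization $\lambda\le n/d$, the optimal ReLU objective can exceed the NTK objective by a factor of order $\sqrt{dn/\lambda}$, and by no more. On the unit ball of the NTK space with Gaussian noise, the NTK has prediction error $O(n^{-1/2})$, while the worst-case rates of the gated and ReLU programs are $(d/n)^{1/2}$ and $(d/n)^{1/3}$. Without noise, the NTK has test error $\tilde O(1/n)$, while the two programs have worst-case rates $d/n$ and $(d/n)^{1/2}$. The rates of the programs are tight up to logarithms, provided $\log n=O(d)$ in the noisy case. The statistical lower bounds hold for all regularization parameters at once. Thus learning the kernel costs a power of the dimension, and exact ReLU training also costs a power of the sample size.

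## 1 Introduction

Two tractable descriptions of a two-layer network are in common use. Linearizing a wide network at initialization gives regression with the NTK [1]. Minimizing the weight decay objective globally gives a convex program [2, 3]. Dwaraknath, Ergen and Pilanci [4] connected the two. They identified the gated ReLU program with Multiple Kernel Learning (MKL) over masking kernels, and showed that the NTK is one feasible kernel. In this sense the program "fixes" the NTK.

Their comparison concerns gated networks and the training objective, and they leave test error open. One would like to know more: **if the NTK learns a target well, must the optimal network learn it well too?** We answer this question with matching upper and lower bounds.

**Notation and Preliminaries.** Inputs lie in $\mathbb R^d$ and satisfy $\|x\|\le2$, which leaves room for a constant bias coordinate. The rows of $X$ are the $n$ training inputs, and $e_j$ is the $j$th basis vector. The letters $c,C$ denote positive universal constants that may change from line to line. We compare three models $\mathsf M\in\{\mathsf R,\mathsf G,\mathsf H\}$, each with a cost $\|f\|_{\mathsf M}$.

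- A ReLU network $f(x)=\sum_ja_j(w_j^Tx)_+$ has cost $\|f\|_{\mathsf R}=\sum_j|a_j|\|w_j\|$.
- A gated network $f(x)=\sum_j\mathbb 1\{g_j^Tx\ge0\}\,w_j^Tx$ has cost $\|f\|_{\mathsf G}=\sum_j\|w_j\|$.
- The cost $\|f\|_{\mathsf H}$ is the norm in the reproducing kernel Hilbert space of the NTK used in [4],
$$H(x,x')=x^Tx'\;\mathbb P[g^Tx\ge0,\ g^Tx'\ge0],\qquad g\sim\mathcal N(0,I_d).$$

Widths are finite but unrestricted. The optimal training objective is
$$J_{\mathsf M}(y)=\min_f\ \|f(X)-y\|^2+\lambda\|f\|_{\mathsf M}^2.\tag{1}$$
Squaring the cost gives $\lambda$ the same meaning in all three models. Weight decay corresponds to the unsquared cost, which has the same regularization path.

A **trained model** is a global minimizer with either penalty and any $\lambda>0$, or a least-squares fit of minimum cost. Our statistical lower bounds apply to every trained model, so they allow oracle tuning.

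**Our Contributions.**

- In Section 3, we find the largest possible ratio $J_{\mathsf R}/J_{\mathsf H}$ up to constants (Theorem 3.1).
- In Section 4, we find the worst-case prediction error of both programs under Gaussian noise (Theorem 4.1). This also shows that the bound in [4, Theorem 6.1] needs an extra factor $\sqrt d$.
- In Section 5, we find their worst-case test error without noise (Theorem 5.1). The ReLU network can err on a constant fraction of inputs, whichever training set it receives (Theorem 5.2).

| Worst case over $\lVert f^*\rVert_{\mathsf H}\le1$ | NTK (upper bound) | Gated ReLU | ReLU |
|---|---|---|---|
| Prediction error, unit noise | $n^{-1/2}$ | $(d/n)^{1/2}$ | $(d/n)^{1/3}$ |
| Test error, no noise | $1/n$ | $d/n$ | $(d/n)^{1/2}$ |

*Table 1: Rates up to logarithms. Tightness in the first row assumes $\log n=O(d)$.*

## 2 Convex Programs and Kernel Comparisons

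We first recall the dual form of (1) and then review earlier comparisons.

### 2.1 The Dual Programs

Let $\sigma_{\mathsf M}(z)=\sup\{z^Tf(X):\|f\|_{\mathsf M}\le1\}$. Write $\mathbf H$ for the NTK matrix and $D_g=\mathrm{diag}(\mathbb 1\{Xg\ge0\})$ for the mask of a gate $g$. Then
$$\sigma_{\mathsf R}(z)=\max_{\|w\|\le1}|z^T(Xw)_+|,\qquad \sigma_{\mathsf G}(z)=\max_g\|X^TD_gz\|,\qquad \sigma_{\mathsf H}(z)^2=z^T\mathbf Hz.$$

We use two properties of a trained model $\hat f$. First, its cost is at most that of any interpolant. Second, its residual $r=y-\hat f(X)$ satisfies
$$\sigma_{\mathsf M}(r)\le\mu,\qquad r^T\hat f(X)=\mu\|\hat f\|_{\mathsf M}\tag{2}$$
for some $\mu\ge0$. This follows by differentiating the objective along $\hat f+th$ and $(1\pm t)\hat f$. For problem (1) we have $\mu=\lambda\|\hat f\|_{\mathsf M}$, and
$$J_{\mathsf M}(y)=\max_z\ 2z^Ty-Q_{\mathsf M}(z),\qquad Q_{\mathsf M}(z)=\|z\|^2+\sigma_{\mathsf M}(z)^2/\lambda.\tag{3}$$
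Completing squares gives "$\ge$" in (3), and (2) gives equality at $z=r$.

Theorem 5.1 of [4] says that $\mathbf H=\mathbb E[D_gXX^TD_g]$. Hence $\sigma_{\mathsf H}\le\sigma_{\mathsf G}$, which gives their guarantee
$$J_{\mathsf G}(y)\le J_{\mathsf H}(y).\tag{4}$$

### 2.2 Networks versus Kernels

Many separations favor the network. For example, Wei et al. [5] give a problem on which regularized networks need $O(d)$ samples and the NTK needs $\Omega(d^2)$. Moreover, the ReLU random feature space embeds in the space of infinite-width networks of finite cost [6]. The NTK space contains rougher functions [7], so this embedding does not answer our question.

Petrini et al. [8] come closest in the opposite direction. They derive slower learning curves for feature learning than for kernels on smooth random targets, by an argument that is heuristic in general dimension. Ardeshir et al. [9] prove that minimum-cost ReLU interpolation is statistically suboptimal for parities. Telgarsky [10, Section 2.2] states a bound on the network margin that is quadratic in an NTK margin; see Remark 3.4. We know of no earlier matching bounds for either program over the NTK ball.

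Our proofs use several existing ideas. Comparing a cheap interpolant with an expensive target is the method of Parkinson et al. [11]. Lemma 4.3 is a version of Bellec's noise barrier [12]. Bubeck et al. [13] memorize well-dispersed data with total weight $\tilde O(\sqrt n)$, and Lemma 4.2 is an exact version for a point set of our choosing. Ongie et al. [14] showed that the ReLU cost of a radial bump grows with the dimension.

## 3 The ReLU Program versus the NTK

Gated and ReLU networks share the kernel $H$ under the parameterization in [4, Lemma 2.3]. Nevertheless, (4) fails for ReLU networks, by the following amount.

**Theorem 3.1 (Training Objective).** *Let $n\ge4$, $d\ge2$, $\lambda>0$, and set $d'=\min\{n,d\}$ and $N=n/\lambda$. For all $X$ and $y$,*
$$J_{\mathsf R}(y)\le\big(1+\min\{2N,\sqrt{d'N}\}\big)\,J_{\mathsf H}(y).$$
*For some $X$ and $y\neq0$, the reverse inequality holds up to a universal constant.*

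The upper bound comes from writing each kernel section $H(x,\cdot)$ as a signed mixture of ReLU neurons. All proofs are in the supplementary material.

**Lemma 3.2.** *For every $z$, we have $\sigma_{\mathsf H}(z)^2\le2\sqrt{d'}\,\sigma_{\mathsf R}(z)\,\|z\|_1$.*

The lower bound uses a narrow radial bump whose NTK norm is bounded independently of the dimension.

**Lemma 3.3.** *For $0<\delta\le1$ there is a function $b_\delta$ with $\|b_\delta\|_{\mathsf H}\le3/\sqrt\delta$ that equals $1$ at $e_1$ and vanishes on $e_1^\perp$. For nonzero $u\perp e_1$, the value $b_\delta(e_1+u)$ depends only on $\|u\|$ and lies in $[0,\,0.4\,\delta/\|u\|]$.*

A cheap ReLU network cannot drop in all directions at once. For orthonormal $u_1,\dots,u_q$ we have $\sum_j|w^Tu_j|\le\sqrt q\|w\|$, so
$$\frac1{2q}\sum_{j,\pm}|f(x\pm\rho u_j)-f(x)|\le\frac{\rho\,\|f\|_{\mathsf R}}{\sqrt q}.\tag{5}$$

**Remark 3.4 (Margins).** For labels $\pm1$, let $\gamma_{\mathsf M}$ be the best margin at unit cost. By minimax duality, it is the minimum of $\sigma_{\mathsf M}(p\odot y)$ over probability vectors $p$. Lemma 3.2 gives $\gamma_{\mathsf R}\ge\gamma_{\mathsf H}^2/(2\sqrt d)$.

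This is tight. Label $e_1$ positive and the points $e_1\pm\delta e_j$, $j\ge2$, negative. The function $b_\delta(x)-0.7e_1^Tx$ shows that $\gamma_{\mathsf H}\ge\sqrt\delta/15$, while (5) gives $\gamma_{\mathsf R}\le\delta/(2\sqrt{d-1})$. So, for the margins defined here, a dimension-free bound of the form stated in [10] is impossible.

## 4 Prediction Error under Noise

As in [4, Section 6], we fix the design and add Gaussian noise. Let $y=f^*(X)+\xi$, where $\xi\sim\mathcal N(0,I_n)$ and $\|f^*\|_{\mathsf H}\le1$. Define
$$\mathrm{PE}(f)=\tfrac1n\|f(X)-f^*(X)\|^2,\qquad \kappa=\log^{5/4}(en/d)\,(n/d)^{12/d}.$$
The factor $\kappa$ is polylogarithmic in $n/d$ when $\log n=O(d)$. It is bounded when $n=O(d)$.

**Theorem 4.1 (Prediction Error).**

*(a) Let $n\ge d$. For every design and target, the solutions of (1) with $\lambda=\sqrt n$, $\sqrt{dn}$ and $(n/d)^{1/3}$, respectively, satisfy*
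$$\mathbb E\,\mathrm{PE}(\hat f_{\mathsf H})\le Cn^{-1/2},\qquad \mathbb E\,\mathrm{PE}(\hat f_{\mathsf G})\le C(d/n)^{1/2},\qquad \mathbb E\,\mathrm{PE}(\hat f_{\mathsf R})\le C(d/n)^{1/3}.$$

*(b) Let $d\ge100$ and $n\ge Cd$. For each program there are a design and a target such that, with probability at least $0.99$, every trained model satisfies*
$$\mathrm{PE}(\hat f_{\mathsf G})\ge c\,\kappa^{-1}(d/n)^{1/2},\qquad\text{respectively}\qquad \mathrm{PE}(\hat f_{\mathsf R})\ge c\,\kappa^{-2/3}(d/n)^{1/3}.$$

For part (b), we place up to half of the samples on inputs where noise is cheap to fit.

**Lemma 4.2 (Cheap Memorization).** *Let $n\ge d\ge100$. There are a number $1\le A\le C\kappa$ and a finite set $V$ of at least $10^9A^2n$ unit vectors in $\mathbb R^{\lfloor d/2\rfloor}$ with the following properties.*

*(i) Every $y\in\mathbb R^V$ is interpolated by a ReLU network of cost at most $A\|y\|$. This remains true if any of the vectors are negated.*

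*(ii) For each integer $K\in[d,n]$, some $K$-element subset of $V$ has the property that every $\pm1$ labeling of it can be written as $\sum_ja_j\,\mathrm{sign}(g_j^Tv)$ with $\sum_j|a_j|\le C\kappa\sqrt{K/d}$.*

An accurate trained model cannot cost much more than a fit to this noise.

**Lemma 4.3 (Noise Barrier).** *Suppose that $X$ has at most $2K$ distinct nonzero rows and that $\|f^*(X)\|^2\le K$. Mark $K$ of these distinct rows, each occurring exactly $T$ times. Suppose that every $\pm1$ labeling of the marked rows, extended by zero to the other rows, has an interpolant of cost at most $B$. Then, with probability at least $1-6/K$, every trained model satisfies*
$$\|\hat f(X)-f^*(X)\|^2\le K/16\quad\Longrightarrow\quad\|\hat f\|_{\mathsf M}\le9B/\sqrt T.$$

We then choose a signal that is more expensive than this bound allows.

**Remark 4.4 (The Bound in [4]).** In our gated example, the target agrees on the design with the single neuron $\frac12(e_1^Tx)_+$. Theorem 6.1 of [4] would give $\mathrm{PE}\le2t/\sqrt n$ with probability $1-2e^{-t^2/8}$. But for $n=\lceil Cd\rceil$ and $d\to\infty$, the error stays bounded away from zero for every $\lambda$. The step that fails is the inequality $\|\xi^TDX\|\le\|\xi^TX\|$, since a mask can remove cancellations.

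## 5 Test Error without Noise

Now let the inputs be i.i.d. from a distribution $P$, with $y=f^*(X)$ and $\|f^*\|_{\mathsf H}\le1$. Write $\mathrm{TE}(f)=\mathbb E_P(f-f^*)^2$.

**Theorem 5.1 (Test Error).** *Let $n\ge d\ge100$.*

*(a) For every $P$ and $f^*$, with probability at least $0.99$, the solutions of (1) with $\lambda=\log^3n$ satisfy*
$$\mathrm{TE}(\hat f_{\mathsf H})\le\frac{C\log^3n}n,\qquad \mathrm{TE}(\hat f_{\mathsf G})\le\frac{Cd\log^3n}n,\qquad \mathrm{TE}(\hat f_{\mathsf R})\le C\sqrt{\frac{d\log^3n}n}.$$

*(b) For each program there are $P$ and $f^*$ such that, with probability at least $0.99$, every trained model satisfies*
$$\mathrm{TE}(\hat f_{\mathsf G})\ge c\,d/n,\qquad\text{respectively}\qquad\mathrm{TE}(\hat f_{\mathsf R})\ge c\sqrt{d/n}.$$

The ReLU example in (b) uses large errors on rare inputs, which clipping would suppress. The next theorem gives nearly the same rate using errors on typical inputs.

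**Theorem 5.2 (Failure on Typical Inputs).** *Let $n\ge d\ge100$. There are $P$, a target with $\|f^*\|_{\mathsf H}\le1$, and $\alpha>0$ with $\alpha^2\ge c\kappa^{-1}\sqrt{d/n}$, such that $|f^*|\le\alpha$ on the support of $P$ and the following holds. For every training set of at most $n$ points from the support, every trained ReLU network satisfies*
$$P\big[\,|\hat f-f^*|\ge\alpha/100\,\big]\ge1/24.$$

The target is a narrow bump. We surround its center by a slightly shifted set of neighbors, so that one steep neuron fits these points much more cheaply than a radial function does. This neuron creates errors at distant inputs. Memorizing corrections on the sample is nearly free, whereas correcting all distant inputs raises the cost by a constant factor. The optimal network therefore memorizes.

All inputs in this example have first coordinate $1$, so it covers networks with regularized biases. The proof also covers any network whose cost is within a factor $5/4$ of the least interpolation cost.

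Dividing the target by $\alpha$ gives a statement about sample size, up to logarithms and for $\log n=O(d)$. **To learn bounded targets of NTK norm $B$ to a small constant error, $B^2$ samples suffice for the NTK, while $dB^4$ are necessary and sufficient in the worst case for the optimal ReLU network.**

## 6 Discussion and Limitations

On targets of bounded NTK norm, both convex programs learn at rates polynomial in $d/n$. Neither inherits the dimension-free rates of the NTK, and the ReLU program also has worse exponents. Since the lower bounds hold along the whole regularization path, these losses come from the regularizers themselves.

Our results are worst-case statements about global optima. They do not describe early-stopped gradient descent or programs with subsampled masks. The gated test bound concerns the network before cone decomposition. For $\log n\gg d$, the factor $\kappa$ leaves a gap of order $1/d$ in the exponents of Theorem 4.1. We also do not know whether $dB^4$ is the right sample size for maximum-margin classification.

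# Supplementary Material

## A Proofs and Theoretical Results

### A.1 Standard Tools

**Gaussian identities.** For unit vectors at angle $\theta$, with $t=\cos\theta$, we have [15]
$$\mathbb E(g^Tv)_+(g^Tv')_+=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\qquad \mathbb E\,\mathrm{sign}(g^Tv)\,\mathrm{sign}(g^Tv')=\frac2\pi\arcsin t,\tag{6}$$
and $H(v,v')=(\pi-\theta)\cos\theta/(2\pi)$. The feature map of $H$ shows that
$$f(x)=\mathbb E\big[\mathbb 1\{g^Tx\ge0\}\,w(g)^Tx\big]\quad\Longrightarrow\quad\|f\|_{\mathsf H}^2\le\mathbb E\|w(g)\|^2.\tag{7}$$
In particular, $x\mapsto e_1^Tx/2$ has norm at most $1$.

**Complexities.** Set $d_{\mathsf H}=d_{\mathsf R}=1$ and $d_{\mathsf G}=d$. For any design, a Rademacher vector $\zeta$ and a standard Gaussian vector $\xi$ satisfy
$$\mathbb E\,\sigma_{\mathsf M}(\zeta)\le C\sqrt{d_{\mathsf M}n},\qquad\mathbb E\,\sigma_{\mathsf M}(\xi)^2\le Cd_{\mathsf M}n.\tag{8}$$
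For $\mathsf H$, use $\mathrm{tr}\,\mathbf H\le2n$. For $\mathsf R$, contraction gives $\mathbb E\sigma_{\mathsf R}(\zeta)\le4\sqrt n$, and likewise for $\xi$.

For $\mathsf G$, the halfspace masks have $t$-covers of size $(C/t)^{Cd}$ in the norm $\|\cdot\|/\sqrt n$ [16, Theorem 8.3.18]. Combining these with a net for $w$ gives the same bound for the vectors $D_gXw$ with $\|w\|\le1$. Dudley's inequality then bounds both means. Finally, each $\sigma_{\mathsf M}$ is $2\sqrt n$-Lipschitz, so its Gaussian variance is at most $4n$.

**Fast rates.** We use [17, Theorem 1] for the squared loss. Suppose a class has losses bounded by $b$ and worst-case normalized Rademacher complexity $\mathfrak R_n$. Then, with probability at least $0.999$, all its members satisfy
$$\mathrm{TE}(f)\le\tfrac2n\|f(X)-y\|^2+C\big(\mathfrak R_n^2\log^3n+b/n\big).\tag{9}$$

### A.2 Proof of Lemma 3.2

We may work in the row space of $X$, which has dimension at most $d'$. Let $\Pi_x$ be the projection onto $x^\perp$. Since $\mathbb E((\Pi_xg)^Tx')_+=\|x'\|\sin\theta/\sqrt{2\pi}$, equation (6) gives
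$$H(x,x')=\mathbb E\,(g^Tx)_+(g^Tx')_+-\frac{\|x\|}{\sqrt{2\pi}}\,\mathbb E\big((\Pi_xg)^Tx'\big)_+.$$
Put $\varphi(w)=z^T(Xw)_+$, so that $|\varphi(w)|\le\sigma_{\mathsf R}(z)\|w\|$. For each row $x_i$,
$$|(\mathbf Hz)_i|=\Big|\mathbb E\,(g^Tx_i)_+\varphi(g)-\frac{\|x_i\|}{\sqrt{2\pi}}\mathbb E\,\varphi(\Pi_{x_i}g)\Big|\le\Big(\frac12+\frac1{\sqrt{2\pi}}\Big)\|x_i\|\sqrt{d'}\,\sigma_{\mathsf R}(z).$$
Here we used $\mathbb E(g^Tx)_+\|g\|=\frac12\mathbb E|g^Tx|\|g\|$ and Cauchy–Schwarz. Thus $\|\mathbf Hz\|_\infty\le2\sqrt{d'}\sigma_{\mathsf R}(z)$, and Hölder's inequality finishes the proof. ∎

### A.3 Proof of Lemma 3.3

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b_\delta$ by (7) with
$$w(g)=\frac{\mathrm{sign}(g_1)\,\mathbb 1\{|g_1|\le\delta\}}{\delta\,\phi(g_1)}\,e_1.$$
Then $\mathbb E\|w\|^2\le2/(\delta\phi(1))\le9/\delta$. Also $b_\delta(e_1)=1$, and $b_\delta=0$ on $e_1^\perp$. Conditioning on $g_1$ gives
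$$b_\delta(e_1+u)=\frac1\delta\int_0^\delta\big(2\Phi(t/\|u\|)-1\big)\,dt\in\Big[0,\ \frac{\delta}{\sqrt{2\pi}\,\|u\|}\Big].\qquad∎$$

### A.4 Proof of Theorem 3.1

**Upper bound.** By Lemma 3.2 and $\|z\|_1\le\sqrt n\|z\|$,
$$\frac{\sigma_{\mathsf H}(z)^2}\lambda\le2\sqrt{d'N}\,\frac{\sigma_{\mathsf R}(z)}{\sqrt\lambda}\,\|z\|\le\sqrt{d'N}\,Q_{\mathsf R}(z).$$
The trace bound also gives $\sigma_{\mathsf H}(z)^2/\lambda\le2N\|z\|^2$. Hence $Q_{\mathsf H}\le\beta Q_{\mathsf R}$, where $\beta$ is the factor in the theorem. By (3), $J_{\mathsf R}(y)\le\max_z(2z^Ty-Q_{\mathsf H}(z)/\beta)=\beta J_{\mathsf H}(y)$.

**Lower bound.** Take $q\le n/4$ orthonormal vectors $u_j\perp e_1$, and let $m=2q\lfloor n/(4q)\rfloor\ge n/4$. The *star design* of size $n$ consists of $m$ copies of $e_1$, then $m/(2q)$ copies of each point $e_1\pm\delta u_j$, and zero rows for the remainder. Let $z$ equal $1$, $-1$ and $0$ on these three groups. Lemma 3.3 and (5) give
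$$\|z\|^2=2m,\qquad z^Tb_\delta(X)\ge0.6\,m,\qquad\sigma_{\mathsf R}(z)\le m\delta/\sqrt q.\tag{10}$$
In particular, $\sigma_{\mathsf H}(z)\ge0.2\,m\sqrt\delta$.

Choose $q=\min\{d-1,\lfloor n/4\rfloor\}\ge d'/8$ and $y=(I+\mathbf H/\lambda)z$. Then $J_{\mathsf H}(y)=z^Ty=Q_{\mathsf H}(z)$. Maximizing (3) over multiples of $z$ gives $J_{\mathsf R}(y)\ge Q_{\mathsf H}(z)^2/Q_{\mathsf R}(z)$. Therefore
$$\frac{J_{\mathsf R}(y)}{J_{\mathsf H}(y)}\ge\frac{Q_{\mathsf H}(z)}{Q_{\mathsf R}(z)}\ge c\,\frac{1+N\delta}{1+N\delta^2/d'}.$$
Take $\delta=\min\{1,\sqrt{d'/N}\}$. ∎

### A.5 Proof of Lemma 4.2

Let $\ell=\log(en/d)$. For a constant $C_1\ge2$ chosen below, set
$$k=\min\{\lfloor d/2\rfloor,\lceil7\ell\rceil\},\qquad K_0=\lceil C_1e^{3\ell}\rceil,\qquad\eta=K_0^{-1/(k-1)},\qquad j_0=\lceil\eta^{-2}\log(2K_0)\rceil.$$

**One block.** On the unit sphere of $\mathbb R^k$, the double cap $\{u:1-(u^Tv)^2<\eta^2\}$ has normalized measure
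$$\frac{\int_0^\eta s^{k-2}(1-s^2)^{-1/2}\,ds}{\int_0^1s^{k-2}(1-s^2)^{-1/2}\,ds}\le\eta^{k-1}.$$
A maximal packing therefore contains $K_0$ unit vectors with pairwise $(v^Tv')^2\le1-\eta^2$.

For $j\ge2j_0$, the $j$th entrywise power of their Gram matrix has off-diagonal entries at most $1/(2K_0)$ in absolute value. It thus dominates $I/2$. All other entrywise powers are positive semidefinite.

The Taylor coefficients of $\arcsin t$ are nonnegative, and that of $t^{2j+1}$ is at least $c(j+1)^{-3/2}$. The first kernel in (6) is positive at $t=0$ and has derivative $\frac14+\frac1{2\pi}\arcsin t$. Its coefficients are therefore nonnegative, and that of $t^{2j+2}$ is at least $c(j+1)^{-5/2}$. Summing over $j\ge j_0$ shows that both kernel matrices from (6) dominate $cj_0^{-3/2}I$.

Bounding the Gaussian second moments by maxima, and using $\mathbb E\|g\|^2=k$, we obtain for every $z$
$$\max_{\|w\|\le1}\Big|\sum_vz_v(w^Tv)_+\Big|\ge\frac{c\|z\|}{\sqrt k\,j_0^{3/4}},\qquad\max_g\sum_vz_v\,\mathrm{sign}(g^Tv)\ge\frac{c\|z\|}{j_0^{3/4}}.\tag{11}$$
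The argument is unaffected by negating vectors.

**Combining blocks.** Place a copy of this set in each of $L=\lfloor d/(2k)\rfloor\ge d/(4k)$ disjoint coordinate blocks. Let $V$ be the union. Given $z\in\mathbb R^V$ with blocks $z_b$, let $w_b$ attain the first maximum in (11).

The blocks in which this sum has one particular sign carry at least half of $\|z\|^2$. Let $w$ be the sum of $\|z_b\|w_b$ over these blocks, normalized to unit length. Positive homogeneity gives
$$\Big|\sum_{v\in V}z_v(w^Tv)_+\Big|\ge\|z\|/A,\qquad A=C\sqrt k\,j_0^{3/4}\ge1.$$
By separation, the convex hull of the signed unit neurons contains the Euclidean ball of radius $1/A$. This proves (i).

**Parameters.** Since $k\ge7$, we have $\eta^{-3}\le K_0^{1/2}$, and so $A^2\le CkK_0^{7/12}$. With constants independent of $C_1$,
$$\frac{|V|}{A^2n}\ge\frac{c\,d\,K_0^{5/12}}{k^2n}\ge\frac{c\,C_1^{5/12}e^{\ell/4}}{\ell^2}.$$
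Fix $C_1$ so that this exceeds $10^9$ for all $\ell\ge1$. Either $k-1\ge6\ell$ or $k-1\ge0.4d$. In both cases $\eta^{-1}\le C(n/d)^{8/d}$, which gives $A\le C\kappa$.

**Part (ii).** Choose $K$ points with at most $m=\lceil K/L\rceil\le8kK/d$ in each block. Add up the blockwise maximizers in the second inequality of (11). For every $z$ supported on the chosen points, this gives a gate with
$$\sum_vz_v\,\mathrm{sign}(g^Tv)\ge c\,j_0^{-3/4}\|z\|_1/\sqrt m.$$
By separation, every $\pm1$ labeling is a combination of sign patterns with total weight at most $Cj_0^{3/4}\sqrt m\le C\kappa\sqrt{K/d}$. ∎

In the remaining proofs, $V$ occupies the last $\lfloor d/2\rfloor$ coordinates of $\mathbb R^d$. We also set $q=\lfloor d/4\rfloor$ and $u_j=e_{j+2}$ for $j\le q$. These vectors are orthogonal to $e_1$, $e_2$ and $V$.

### A.6 Proof of Lemma 4.3

Let $\Pi$ project onto the vectors that are constant on equal rows and vanish on zero rows. It has rank at most $2K$ and fixes the predictions of every model. Let $Z_j$ be the sum of the noise over the copies of the $j$th marked row, divided by $\sqrt T$. The $Z_j$ are independent standard normals. By Chebyshev's inequality, with probability at least $1-6/K$,
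$$\|\Pi\xi\|^2\le4K,\qquad\sum_j|Z_j|\ge K/2.$$

Choose $h$ of cost at most $B/\sqrt T$ that equals $\mathrm{sign}(Z_j)/\sqrt T$ on the marked rows and zero on the others. Then $\|h(X)\|=\sqrt K$. If $\Delta=\hat f(X)-f^*(X)$ has norm at most $\sqrt K/4$, the residual $r=\xi-\Delta$ satisfies
$$r^Th(X)\ge K/4,\qquad r^T\hat f(X)=(\Pi y-\hat f(X))^T\hat f(X)\le\tfrac14\|\Pi y\|^2\le9K/4.$$
By (2), $\mu\|h\|_{\mathsf M}\ge K/4$ and $\mu\|\hat f\|_{\mathsf M}\le9K/4$. Hence $\|\hat f\|_{\mathsf M}\le9\|h\|_{\mathsf M}$. ∎

### A.7 Proof of Theorem 4.1

**Upper bounds.** Comparing the objectives of $\hat f$ and any $f$ gives
$$n\,\mathrm{PE}(\hat f)\le n\,\mathrm{PE}(f)+2\sigma_{\mathsf M}(\xi)\big(\|\hat f\|_{\mathsf M}+\|f\|_{\mathsf M}\big)+\lambda\|f\|_{\mathsf M}^2-\lambda\|\hat f\|_{\mathsf M}^2.$$
Apply $2ab\le a^2/\lambda+\lambda b^2$ twice, minimize over $f$, and use (8). This yields
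$$n\,\mathbb E\,\mathrm{PE}(\hat f)\le2J_{\mathsf M}(f^*(X))+Cd_{\mathsf M}n/\lambda.$$
By (4) and Theorem 3.1,
$$J_{\mathsf G}(f^*(X))\le J_{\mathsf H}(f^*(X))\le\lambda,\qquad J_{\mathsf R}(f^*(X))\le\lambda+\sqrt{dn\lambda}.\tag{12}$$
Substituting the three values of $\lambda$ proves (a).

In both lower bounds, we first fix a small constant $c_0$ and then take $n/d$ larger than a constant. Since $\kappa\le C(n/d)^{1/8}$ for $d\ge100$, the integer $K$ below satisfies $6d\le K\le n/2$. Thus Lemma 4.3 applies with probability at least $0.99$. We set $T=\lfloor n/(2K)\rfloor\ge n/(4K)$ and pad each design with zero rows.

**Gated lower bound.** Let $K=\lfloor c_0\sqrt{dn}/\kappa\rfloor$ and $f^*(x)=e_1^Tx/2$. Use $K$ copies of $e_1$. Add $T$ copies of each marked point $e_2+v$, where $v$ ranges over the subset in Lemma 4.2(ii). Then $\|f^*(X)\|^2=K/4$.

The function $\mathrm{sign}(g^Tx)\,e_2^Tx$ is a gated network of cost $2$ that vanishes at $e_1$. We may therefore take $B=C\kappa\sqrt{K/d}$.

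Suppose that $n\,\mathrm{PE}(\hat f)\le K/16$. Then $\hat f(e_1)\ge1/4$, so
$$1/4\le\|\hat f\|_{\mathsf G}\le9B/\sqrt T\le C\kappa K/\sqrt{dn}\le Cc_0.$$
This is false for small $c_0$. Hence $\mathrm{PE}(\hat f)>K/(16n)$.

**ReLU lower bound.** Let
$$\delta=c_0\big(d/(n\kappa^2)\big)^{1/3},\qquad K=\lceil n\delta\rceil,\qquad f^*=\sqrt\delta\,b_\delta/3.$$
Use the star design of size $\lfloor n/2\rfloor$, for which $m\ge n/10$. Add $T$ copies of each of $K$ marked points of $V$.

There are at most $K+2q+1\le2K$ distinct nonzero rows, and $\|f^*(X)\|^2\le n\delta\le K$. The networks of Lemma 4.2(i) vanish on the star, so we may take $B=A\sqrt K$.

Suppose that $n\,\mathrm{PE}(\hat f)\le m\delta/200$, which is at most $K/16$. By (10) and Cauchy–Schwarz, $z^T\hat f(X)\ge0.2m\sqrt\delta-0.1m\sqrt\delta$. Using (10) again, together with Lemma 4.3,
$$0.1\sqrt{q/\delta}\le\|\hat f\|_{\mathsf R}\le9A\sqrt{K/T}\le C\kappa\,\delta\sqrt n.$$
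This forces $c_0^{3/2}\ge c$, which is false for small $c_0$. Hence $\mathrm{PE}(\hat f)>\delta/2000$. ∎

### A.8 Proof of Theorem 5.1

**Upper bounds.** Let $\bar J\ge\lambda$ be the relevant bound in (12). The solution has training loss at most $\bar J$ and cost at most $R=\sqrt{\bar J/\lambda}$. On the class of models with cost at most $R$, losses are at most $16R^2$. By (8), $\mathfrak R_n^2\le CR^2d_{\mathsf M}/n$. With $\lambda=\log^3n$, inequality (9) gives $\mathrm{TE}(\hat f)\le Cd_{\mathsf M}\bar J/n$. This proves (a).

The lower bounds use only that a trained model costs no more than an interpolant. This property is invariant under scaling. We therefore work with the target $b=b_\delta$ and pass to $f^*=\sqrt\delta\,b/3$ at the end, which multiplies squared errors by $\delta/9$.

**Gated lower bound.** Let $\delta=1/100$ and $p=d/(6n)$. With probability $p$, draw $e_1+u$ with $u$ uniform on the unit sphere of $e_1^\perp$. Otherwise draw $e_1$. On the sphere, $b$ equals a constant $a\le0.004$.

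By a Chernoff bound, with probability at least $1-2^{-d}$ there are at most $d-1$ samples on the sphere. Their directions are almost surely independent. Hence some $g'\perp e_1$ has inner product $-2$ with each of them. The network
$$\big(a\,\mathbb 1\{e_1^Tx\ge0\}+(1-a)\,\mathbb 1\{(e_1+g')^Tx\ge0\}\big)\,e_1^Tx$$
interpolates at cost $1$. So $\|\hat f\|_{\mathsf G}\le1$.

For any gate, symmetry of $u$ gives $|\mathbb 1\{g_1\ge0\}-\mathbb P[g_1+g^Tu\ge0]|\le1/2$. Also $\mathbb E|w^Tu|\le\|w\|/\sqrt{d-1}$. Summing over neurons,
$$\hat f(e_1)-\mathbb E\hat f(e_1+u)\le\tfrac12+\tfrac1{\sqrt{d-1}}\le0.61.$$
Thus $h=b-\hat f$ satisfies $h(e_1)-\mathbb Eh(e_1+u)\ge1/3$. It follows that $\mathbb E_Ph^2\ge p/18$.

**ReLU lower bound.** For $0<\varepsilon\le n^{-1/2}$, set
$$\rho=\varepsilon\sqrt q/200,\qquad\delta=\rho/100,\qquad S=\{e_1+\varepsilon e_2\pm\rho u_j:j\le q\}.$$
On $S$, the target $b$ equals a constant $a\le0.004$. The neuron
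$$f_0(x)=\big(e_1^Tx-(1-a)\,e_2^Tx/\varepsilon\big)_+$$
agrees with $b$ on $\{e_1\}\cup S$ and costs at most $1.1/\varepsilon$.

Call a network $f$ *cheap* if $\|f\|_{\mathsf R}\le1.5/\varepsilon$. Define
$$\Gamma_f(v)=f(e_1+v)-f(e_1+\varepsilon e_2+v).$$
We establish two facts about cheap networks.

*Fact 1. If $\Gamma_f(0)<0.95$, then $|f-b|\ge0.01$ either at $e_1$ or on at least half of $S$.*

If the error at $e_1$ is smaller than $0.01$, then $f(e_1+\varepsilon e_2)>0.04$. By (5), the mean absolute deviation of $f$ on $S$ from this value is at most $0.0075$. Markov's inequality gives $f\ge0.025$ on at least half of $S$.

*Fact 2. If $\Gamma_f(0)\ge0.95$, then for every $v$,*
$$\tfrac\varepsilon2\,|f(e_2)-f(-e_2)|\ge0.2,\qquad\tfrac12\big(\Gamma_f(v)+\Gamma_f(-v)\big)\ge0.2.\tag{13}$$

For a single neuron $f(x)=(w^Tx)_+$, we have $f(e_2)-f(-e_2)=w_2$ and
$$\Gamma_f(v)=-w_2\int_0^\varepsilon\mathbb 1\{w_1+sw_2+w^Tv>0\}\,ds.$$
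The indicator $\mathbb 1\{t>0\}$ is within $\frac12$ of the number $\frac12$. For every $\tau$, it is also within $\frac12$ of the average of $\mathbb 1\{t+\tau>0\}$ and $\mathbb 1\{t-\tau>0\}$. Summing over neurons shows that both
$$\big|\Gamma_f(0)+\tfrac\varepsilon2(f(e_2)-f(-e_2))\big|\qquad\text{and}\qquad\big|\Gamma_f(0)-\tfrac12(\Gamma_f(v)+\Gamma_f(-v))\big|$$
are at most $\varepsilon\|f\|_{\mathsf R}/2\le0.75$. This proves (13).

Now take $\varepsilon=n^{-1/2}$. Let $P$ give mass $1/(200n)$ to each of $\pm e_2$. Split the remaining mass equally between $e_1$ and the uniform distribution on $S$. With probability at least $0.99$, neither of $\pm e_2$ is sampled. Then $f_0$ interpolates, so every trained network is cheap.

Under Fact 1, the error is at least $0.01$ on a set of constant probability. Under Fact 2, $|\hat f|\ge0.2\sqrt n$ at one of $\pm e_2$, where $b$ vanishes. In both cases $\mathbb E_P(\hat f-b)^2\ge c$. Since $\delta\ge c\sqrt{d/n}$, rescaling proves the claim. ∎

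### A.9 Proof of Theorem 5.2

Use $S$, $b$ and $f_0$ from Section A.8, now with $\varepsilon=1/(10A\sqrt n)$. For each $v\in V$, choose $s_v\in\{0,1\}$ and $\tau_v\in\{\pm1\}$ independently and uniformly, and put
$$x_v=e_1+s_v\varepsilon e_2+\tau_vv.$$

**Fixing the distribution.** Let $\chi(t)$ equal $0$ for $|t|\le0.02$ and $1$ for $|t|\ge0.1$, and be linear in $|t|$ in between. It is $12.5$-Lipschitz. Symmetrization, contraction and the bound $\mathbb E\sigma_{\mathsf R}(\zeta)\le4\sqrt{|V|}$ give
$$\mathbb E\sup_{f\text{ cheap}}\frac1{|V|}\sum_v\big(\mathbb E\chi(f(x_v))-\chi(f(x_v))\big)\le2\cdot12.5\cdot\frac{1.5}\varepsilon\cdot\frac4{\sqrt{|V|}}=\frac{1500A\sqrt n}{\sqrt{|V|}}\le\frac18.$$
Fix a realization for which the supremum is at most $1/8$. Let $P$ give mass $1/3$ to each of three parts: the point $e_1$, the uniform distribution on $S$, and the uniform distribution on $\{x_v\}$. On this support $0\le b\le1$, and $b(x_v)\le0.4\delta\le0.01$.

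**Every trained network is cheap.** Take any training set of at most $n$ points from the support. The residual $b-f_0$ vanishes on $\{e_1\}\cup S$ and lies in $[-1,1]$ at each $x_v$. Apply Lemma 4.2(i) to the vectors $\tau_vv$, using these residuals as labels at the sampled points and zero at the others.

The resulting network costs at most $A\sqrt n=0.1/\varepsilon$. It depends only on the last $\lfloor d/2\rfloor$ coordinates, so it vanishes on $\{e_1\}\cup S$. Adding it to $f_0$ gives an interpolant of cost at most $1.2/\varepsilon$. Hence every trained network is cheap, as is every network within a factor $5/4$ of the least interpolation cost.

**Every cheap network errs.** If $\Gamma_f(0)<0.95$, Fact 1 gives $P[|f-b|\ge0.01]\ge1/6$.

Otherwise, the second inequality of (13) applies. For every $v$, it shows that $|f|\ge0.1$ at one of the four possible values of $x_v$. Hence $\mathbb E\chi(f(x_v))\ge1/4$. For our fixed realization, the average of $\chi(f(x_v))$ is then at least $1/8$. So $|f(x_v)|>0.02$ for at least one eighth of the points, and $P[|f-b|\ge0.01]\ge1/24$.

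Finally, set $\alpha=\sqrt\delta/3$ and $f^*=\alpha b$. Then $\|f^*\|_{\mathsf H}\le1$ and $\alpha^2\ge c\,\varepsilon\sqrt d\ge c\kappa^{-1}\sqrt{d/n}$. ∎
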